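# Sharp error estimates for the local minimizers of the quasi-optimality function in Tikhonov regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Tikhonov regularization of a linear equation in Hilbert spaces when the noise level is unknown and the parameter is sought on a geometric grid of fixed ratio in $[\alpha_M,\alpha_0]$. Raus and Hämarik showed that the best local minimizer of the quasi-optimality function loses at most a factor of order $\ell=\ln(\alpha_0/\alpha_M)$ against the smallest sum of approximation error and propagated noise on this interval. We reduce the factor to order $\sqrt\ell$, with no condition on the solution or the noise. In the worst case this order is attained by every compact operator whose singular values tend to zero with consecutive ratios tending to one. On sufficiently fine grids, the worst-case factor is bounded independently of $\ell$ if and only if the spectrum has regularly recurring gaps on the logarithmic scale. Finally, we construct from the data another set of parameters, for which the factor is any prescribed constant $1+\tau>1$. For any given data, no smaller set of approximations guarantees the factor $\tau/4$ for all possible exact solutions.

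## 1 Introduction

Let $H,F$ be real Hilbert spaces and let $A:H\to F$ be a nonzero bounded linear operator, whose range need not be closed. We seek the solution $u_*\in\mathcal N(A)^\perp$ of
$$Au=f_*,\qquad f_*\in\mathcal R(A),$$
from an approximation $f\in F$ of $f_*$. The Tikhonov approximations for exact and noisy data are
$$u_\alpha^+=(\alpha I+A^*A)^{-1}A^*f_*,\qquad u_\alpha=(\alpha I+A^*A)^{-1}A^*f .$$
If $\|f-f_*\|\le\delta$, then (see [3])
$$\|u_\alpha-u_*\|\le e_1(\alpha):=\|u_\alpha^+-u_*\|+\|u_\alpha-u_\alpha^+\|\le e_2(\alpha,\delta):=\|u_\alpha^+-u_*\|+\frac{\delta}{2\sqrt\alpha}.\tag{1}$$
We exclude the trivial case $A^*f=0$, in which all $u_\alpha$ vanish. The parameter is taken from the grid
$$\Omega=\{\alpha_j=\alpha_0q^j:\ j=0,\dots,M\},\qquad 0<q<1,\quad M\ge1,$$
and we write
$$h=\ln\frac1q,\qquad \ell=\ln\frac{\alpha_0}{\alpha_M}=Mh,\qquad c_q=\frac{q^{-1}-1}{h}.$$
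Note that $c_q\to1$ as $q\to1$.

When $\delta$ is unknown, a classical choice is the global minimizer of the quasi-optimality function
$$\psi_Q(\alpha)=\alpha\Big\|\frac{du_\alpha}{d\alpha}\Big\|=\alpha\|(\alpha I+A^*A)^{-2}A^*f\| .$$
This choice can fail. Raus and Hämarik [10, Theorem 1] proved that the set $L_{min}$ of local minimizers of $\psi_Q$ on $\Omega$ nevertheless always satisfies
$$\min_{\alpha\in L_{min}}\|u_\alpha-u_*\|\le q^{-1}C\min_{\alpha_M\le\alpha\le\alpha_0}e_1(\alpha),\qquad C\le1+c_q\ell,\tag{2}$$
where $C$ can be computed from the data. They call a parameter pseudooptimal if its error is within a constant factor of the minimum of $e_1$.

In this article we determine how the factor in (2) really depends on $\ell$. Our basic estimate is
$$C\le1+\sqrt{6c_q\ell}.$$
Its order in $\ell$ is the best possible, both for $C$ and for the actual error. For $C$, the coefficient $\sqrt6$ obtained as $q\to1$ is also the best possible.

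The paper is organized as follows. Section 2 recalls earlier results. Section 3 proves the upper estimates. Section 4 proves lower estimates, first for an explicit example and then for every operator whose spectrum becomes dense near zero on the logarithmic scale. Section 5 characterizes the operators for which, on fine grids, the factor stays bounded as $\ell\to\infty$. Section 6 replaces $L_{min}$ by a set that gives a constant factor for every operator, and estimates the size of this set.

## 2 Earlier results on the choice of the parameter

### 2.1 Known noise level

If $\delta$ is given, several rules produce one parameter whose error is at most a constant times $\inf_{\alpha>0}e_2(\alpha,\delta)$. Examples are the modified discrepancy principle and the balancing principle (see [8, 9]). Put $|A|=(A^*A)^{1/2}$ and suppose that
$$u_*=|A|^pv,\qquad\|v\|\le\rho,\qquad0<p\le2,\qquad\|f-f_*\|\le\delta,\tag{3}$$
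with $\rho,\delta>0$. Then $\|u_\alpha^+-u_*\|\le\rho\alpha^{p/2}$, and therefore
$$e_2(\alpha_*,\delta)\le\tfrac32\,\rho^{\frac1{p+1}}\delta^{\frac p{p+1}}\qquad\text{for}\quad\alpha_*:=(\delta/\rho)^{\frac2{p+1}}.\tag{4}$$

### 2.2 Unknown noise level

For an ill-posed problem, no rule that ignores $\delta$ converges in the worst case [1]. Error estimates for the global minimizer of the quasi-optimality function therefore restrict the noise [5, 6, 7] or use a stochastic model [2].

Estimate (2) needs no such restriction, because it concerns a set of parameters. The closest later work is [11], which gives new rules for selecting an element of $L_{min}$. Its Theorem 3 (in the arXiv version) retains (2). For $\alpha_M$ of order $\delta^2$, it also bounds the error by $\inf_{\alpha>0}e_2$ and by the rate in (4), each multiplied by a factor of order $|\ln\delta|$. We know of no smaller general bound and of no earlier lower bound for $L_{min}$.

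Our results also concern sets of parameters, so they do not conflict with [1].

## 3 Upper estimates for the local minimum points of $\psi_Q(\alpha)$

We begin with two lemmas. The inequality in the first one is [10, Lemma 1].

**Lemma 1.** *For all $\alpha>0$ we have $\psi_Q(\alpha)\le e_1(\alpha)$. If $f$ and $\beta>0$ are given and the exact solution is $u_*=u_\beta$, then $e_1(\beta)=2\psi_Q(\beta)$.*

*Proof.* Let $R_\alpha=\alpha(\alpha I+A^*A)^{-1}$. Then $0\le R_\alpha\le I$, $\psi_Q(\alpha)=\|R_\alpha u_\alpha\|$ and $u_*-u_\alpha^+=R_\alpha u_*$. The inequality follows from
$$R_\alpha u_\alpha=(I-R_\alpha)(u_*-u_\alpha^+)+R_\alpha(u_\alpha-u_\alpha^+).$$
The choice $u_*=u_\beta$ is admissible because $u_\beta\in\mathcal N(A)^\perp$. For this choice both terms of $e_1(\beta)$ equal $\|R_\beta u_\beta\|$. ∎

We pass to the variables $t=\ln\alpha$ and $s=\ln\lambda$. Put
$$t_j=\ln\alpha_0-jh\quad(j\in\mathbb Z),\qquad\Sigma=\{s\in\mathbb R:\ e^s\in\sigma(A^*A)\},$$
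$$r(x)=\frac1{1+e^{-x}},\qquad w(x)=r(x)^2(1-r(x))^2=\frac1{16\cosh^4(x/2)}.$$
Let $P_\lambda$ be the spectral family of $A^*A$. Let $\nu$ be the image under $\lambda\mapsto\ln\lambda$ of the measure $\lambda^{-2}d\|P_\lambda A^*f\|^2$ on $(0,\infty)$. It is supported on $\Sigma$. Since $\alpha/(\alpha+\lambda)=r(t-s)$, the spectral theorem gives
$$\Psi(t):=\psi_Q(e^t)^2=\int w(t-s)\,d\nu(s),\qquad\|u_\alpha-u_\beta\|^2=\int\big(r(\ln\alpha-s)-r(\ln\beta-s)\big)^2d\nu(s).\tag{5}$$
We shall use the elementary relations
$$r'=r(1-r),\qquad w'(x)=-2\tanh(x/2)\,w(x),\qquad w(x+y)\le e^{2|y|}w(x).\tag{6}$$
The last one implies $\Psi(t+y)\le e^{2|y|}\Psi(t)$.

**Lemma 2.** *For $0<\beta\le\alpha$,*
$$\|u_\alpha-u_\beta\|^2\le6\int_{\ln\beta}^{\ln\alpha}\Psi(t)\,dt.\tag{7}$$
*If moreover $\alpha,\beta\in\Omega$, then*
$$\int_{\ln\beta}^{\ln\alpha}\Psi(t)\,dt\le c_q\ln\frac\alpha\beta\ \max_{\gamma\in\Omega\cap[\beta,\alpha]}\psi_Q(\gamma)^2.\tag{8}$$

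*Proof.* Fix $s$ and put $x=r(\ln\beta-s)$, $y=r(\ln\alpha-s)$, so that $0<x\le y<1$. The substitution $z=r(t-s)$ gives
$$6\int_{\ln\beta}^{\ln\alpha}w(t-s)\,dt=6\int_x^yz(1-z)\,dz=(y-x)^2+2(y-x)\big[y(1-y)+x(2-x-y)\big]\ge(y-x)^2 .$$
Integration with respect to $\nu$ proves (7).

On each half of a grid cell, compare $\Psi$ with its value at the nearer endpoint. This yields
$$\int_{t_{j+1}}^{t_j}\Psi(t)\,dt\le\big(\Psi(t_j)+\Psi(t_{j+1})\big)\int_0^{h/2}e^{2y}dy=c_qh\,\frac{\Psi(t_j)+\Psi(t_{j+1})}2 .$$
Summation over the cells proves (8). ∎

**Remark 1.** Inequality (7) is a local form of the standard Littlewood–Paley type identity $6\int_{\mathbb R}\Psi\,dt=\|A^\dagger f\|^2$, valid for $f\in\mathcal R(A)$. The proof of (2) in [10] adds the norms of the increments $u_{\alpha_j}-u_{\alpha_{j+1}}$. The gain in (7) comes from the near orthogonality of distant increments.

We now define the local minimum points. Split $\Omega$ into maximal blocks of consecutive points on which $\psi_Q$ is constant. A block contributes its smallest parameter to $L_{min}$ if $\psi_Q$ is larger on every neighbouring block. This is the definition of [10], extended to cover ties at $\alpha_0$.

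Call a pair $(\beta,m)\in\Omega\times L_{min}$ a *descent* if $\psi_Q$ does not increase along the grid from $\beta$ to $m$. Every $\beta\in\Omega$ starts a descent. Indeed, either its own block contributes to $L_{min}$, or we move to a lower neighbouring block and continue in that direction as long as the values decrease. Put
$$T(\alpha,\beta)=\frac{\|u_\alpha-u_\beta\|}{\psi_Q(\beta)},\qquad C=1+\max\{T(m,\beta):\ (\beta,m)\text{ is a descent}\}.$$
If neighbouring grid values of $\psi_Q$ are distinct, $C$ is exactly the constant of [10] in (2). In the case of ties, our maximum includes all the pairs used there.

**Theorem 1.** *The local minimum points of $\psi_Q$ satisfy the following estimates.*

1. *For all $A$, $u_*$, $f$ and $\Omega$,*
$$\min_{\alpha\in L_{min}}\|u_\alpha-u_*\|\le C\min_{\alpha\in\Omega}e_1(\alpha)\le q^{-1/2}C\min_{\alpha_M\le\alpha\le\alpha_0}e_1(\alpha),\tag{9}$$
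*where*
$$C\le1+\sqrt{6c_q\ln(\alpha_0/\alpha_M)}.\tag{10}$$

2. *If (3) holds and $\alpha_M\le\alpha_*\le\alpha_0$, then*
$$\min_{\alpha\in L_{min}}\|u_\alpha-u_*\|\le\tfrac32q^{-1/2}\big(1+\sqrt{6c_q\ell}\,\big)\rho^{\frac1{p+1}}\delta^{\frac p{p+1}}.$$

3. *If $\|f-f_*\|\le\delta$, $0<\delta\le\|A\|\|u_*\|$, $\alpha_0\ge\|A\|^2$ and $\alpha_M\le\delta^2/(4\|u_*\|^2)$, then*
$$\min_{\alpha\in L_{min}}\|u_\alpha-u_*\|\le3q^{-1/2}\big(1+\sqrt{6c_q\ell}\,\big)\inf_{\alpha>0}e_2(\alpha,\delta).$$

*Proof.* Let $\beta$ minimize $e_1$ on $\Omega$ and let $(\beta,m)$ be a descent. As in [10], Lemma 1 gives
$$\|u_m-u_*\|\le T(m,\beta)\psi_Q(\beta)+e_1(\beta)\le Ce_1(\beta).$$
Replacing $\alpha$ by $\alpha'$ multiplies each of the functions $\alpha/(\alpha+\lambda)$ and $1/(\alpha+\lambda)$ by at most $\max(\alpha/\alpha',\alpha'/\alpha)$. The same is therefore true of $e_1$. Every $\alpha\in[\alpha_M,\alpha_0]$ is within a factor $q^{-1/2}$ of a grid point, so (9) follows.

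Along any descent $(\beta,m)$, the largest grid value of $\psi_Q$ is $\psi_Q(\beta)$. Hence (7) and (8) give
$$T(m,\beta)^2\le6c_q|\ln(m/\beta)|\le6c_q\ell,$$
which is (10).

Assertion 2 follows from assertion 1, (1) and (4).

Under the assumptions of assertion 3, we have $e_2(\alpha,\delta)\ge\delta/(2\sqrt\alpha)\ge\|u_*\|$ for $\alpha<\alpha_M$. For $\alpha>\alpha_0$ we have $e_2(\alpha,\delta)\ge\|R_\alpha u_*\|\ge\|u_*\|/2$. On the other hand, $e_2(\alpha_0,\delta)\le\frac32\|u_*\|$. The minimum of $e_2$ on $[\alpha_M,\alpha_0]$ is thus at most three times its infimum on $(0,\infty)$, and assertion 1 completes the proof. ∎

For fixed $q,\alpha_0$ and $\alpha_M$ of order $\delta^2$, assertions 2 and 3 replace the factor $|\ln\delta|$ of [11] by $|\ln\delta|^{1/2}$. The bound (10) is smaller than the bound in (2) as soon as $c_q\ell>6$. For the grid used in the experiments of [10] ($\alpha_0=1$, $q=0.95$, $\alpha_M\approx10^{-18}$), the guaranteed value of $C$ falls from about $43.5$ to less than $17$.

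## 4 Lower estimates for the local minimum points of $\psi_Q(\alpha)$

A large value of $C$ does not by itself imply a large error. We therefore denote by $E(A,\Omega)$ the smallest constant $E$ such that
$$\min_{\alpha\in L_{min}}\|u_\alpha-u_*\|\le E\min_{\alpha\in\Omega}e_1(\alpha)$$
for all $u_*\in\mathcal N(A)^\perp$ and all $f$. By Theorem 1, $E(A,\Omega)\le1+\sqrt{6c_q\ell}$.

**Theorem 2.** *Let $H=F=L^2(0,1)$, $(Au)(x)=\sqrt x\,u(x)$, $f\equiv1$ and $\alpha_0=1$. For every grid with $\ell\ge2$ we have $L_{min}=\{\alpha_0\}$ and*
$$C\ge1+\sqrt6\Big(\sqrt{\ell-1}-\frac12\Big),\qquad E(A,\Omega)\ge\frac{\sqrt6}2\Big(\sqrt{\ell-1}-\frac12\Big).$$

*Proof.* Here $u_\alpha(x)=\sqrt x/(\alpha+x)$. The substitution $z=x/(\alpha+x)$ gives
$$\psi_Q(\alpha)^2=\int_0^1\frac{\alpha^2x}{(\alpha+x)^4}\,dx=\int_0^{1/(1+\alpha)}z(1-z)\,dz<\frac16.\tag{11}$$
This function is strictly decreasing in $\alpha$. Hence $L_{min}=\{\alpha_0\}$, and $(\alpha_M,\alpha_0)$ is a descent.

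For $0<\beta\le\alpha\le1$ we have
$$\int_0^\alpha u_\beta^2\,dx=\ln\Big(1+\frac\alpha\beta\Big)-\frac\alpha{\alpha+\beta}\ge\ln\frac\alpha\beta-1,\qquad\int_0^\alpha u_\alpha^2\,dx=\ln2-\frac12<\frac14 .$$
The triangle inequality in $L^2(0,\alpha)$ yields
$$\ln\frac\alpha\beta\le1+\Big(\|u_\alpha-u_\beta\|+\frac12\Big)^2.\tag{12}$$
In particular $\|u_{\alpha_0}-u_{\alpha_M}\|\ge\sqrt{\ell-1}-\frac12$. Together with (11), this proves the estimate for $C$.

For the estimate of $E(A,\Omega)$ take $u_*=u_{\alpha_M}$. Then $e_1(\alpha_M)<2/\sqrt6$ by Lemma 1 and (11). ∎

Thus for large $\ell$ the largest possible value of $C$ lies between $(1-o(1))\sqrt{6\ell}$ and $1+\sqrt{6c_q\ell}$.

The next lemma transfers the example to other operators. It requires only that the spectrum comes close to many consecutive grid points.

**Lemma 3.** *For every $q$ there is $\eta=\eta(q)\in(0,h/2)$ with the following property. Let $0\le J<M$, and suppose that each interval*
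$$I_k=(t_k-\eta,\,t_k+\eta),\qquad J<k\le M+1,$$
*meets $\Sigma$. Then there are data $f$ with $L_{min}=\{\alpha_0\}$. For these data and each $n$ with $J<n\le M$, there is $u_*\in\mathcal N(A)^\perp$ which for every $p>0$ has the form $|A|^pv$ and satisfies*
$$\|u_{\alpha_0}-u_*\|^2\ge\frac{n-J}8,\qquad\|f-Au_*\|\le c_1\alpha_n^{1/2},\qquad\|v\|\le c_2\alpha_n^{-p/2}.\tag{13}$$
*Moreover,*
$$E(A,\Omega)\ge c_3\sqrt{M-J}.\tag{14}$$
*The positive constants $c_1,c_3$ depend only on $q$, and $c_2$ depends only on $p$ and $q$.*

*Proof.* **Step 1: choice of $\eta$.** Let $V$ be the convolution operator on bounded sequences over $\mathbb Z$ with matrix $(w(t_j-t_k))_{j,k}$. Substituting $z=r(x)$, we find
$$\widehat w(\xi)=\int_{\mathbb R}w(x)e^{-i\xi x}dx=\int_0^1z^{1-i\xi}(1-z)^{1+i\xi}dz=\frac{|\Gamma(2+i\xi)|^2}6>0 .$$
By Poisson summation,
$$\sum_jw(jh)e^{-ij\xi}=\frac1h\sum_k\widehat w\Big(\frac{\xi+2\pi k}h\Big)>0 .$$
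Wiener's lemma [4] states that the reciprocal of an absolutely convergent Fourier series without zeros again has an absolutely convergent Fourier series. Hence $V$ is invertible in the supremum norm. Choose $\eta\in(0,h/2)$ such that
$$(e^{2\eta}-1)\|V\|\,\|V^{-1}\|\le\tfrac13 .$$

**Step 2: construction of the data.** For $J<k\le M+1$ choose a unit vector $\varphi_k$ in the spectral subspace of $A^*A$ belonging to $\exp(I_k)$. These subspaces are nonzero, mutually orthogonal and orthogonal to $\mathcal N(A)$. Let $\mu_k$ be the spectral measure of $\varphi_k$ in the variable $s$. It is a probability measure on $I_k$. For all other $k\in\mathbb Z$, let $\mu_k$ be the unit mass at $t_k$. Put
$$w_k(t)=\int w(t-s)\,d\mu_k(s),\qquad\widetilde V=(w_k(t_j))_{j,k}.$$
By (6), $|w_k(t_j)-w(t_j-t_k)|\le(e^{2\eta}-1)w(t_j-t_k)$, so that $\|V^{-1}(\widetilde V-V)\|\le\frac13$. Let $\mathbf 1$ be the constant sequence of ones. The Neumann series shows that $\widetilde Va=V\mathbf 1$ has a solution with $\sup_k|a_k-1|\le\frac12$. In other words,
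$$\sum_{k\in\mathbb Z}a_kw_k(t_j)=\omega:=\sum_{k\in\mathbb Z}w(kh)\quad\text{for all }j,\qquad\tfrac12\le a_k\le\tfrac32.\tag{15}$$
Define
$$B=\frac{24}{(1-q^2)\tanh(h/4)},\qquad b_k=a_k\ \ (J<k\le M),\qquad b_{M+1}=a_{M+1}+B,$$
and
$$f=A\sum_{k=J+1}^{M+1}\sqrt{b_k}\,\varphi_k .$$
For these data, (5) gives $\Psi=\sum_{k=J+1}^{M+1}b_kw_k$.

**Step 3: monotonicity on the grid.** All the mass of $\nu$ lies to the left of $t_J$, so $\Psi$ is strictly decreasing on $[t_J,\infty)$. For $J\le j\le M$, relation (15) gives
$$\Psi(t_j)=\omega-\sum_{k\le J}a_kw(t_j-t_k)+G(t_j),\qquad G(t):=Bw_{M+1}(t)-\sum_{k\ge M+2}a_kw(t-t_k).$$
The function $\sum_{k\le J}a_kw(t-t_k)$ is strictly increasing for $t\le t_J$. We claim that $G$ is nonincreasing for $t\ge t_M$.

For such $t$ and for $s\in I_{M+1}$ we have $h/2\le t-s\le t-t_{M+2}$. Also $e^{-2x}/16\le w(x)\le e^{-2x}$ for $x\ge0$. Hence (6) gives
$$-Bw_{M+1}'(t)\ge\frac{B\tanh(h/4)}8\,e^{-2(t-t_{M+2})}=\frac{3\,e^{-2(t-t_{M+2})}}{1-q^2}\ge\sum_{k\ge M+2}a_k|w'(t-t_k)| .$$
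This proves the claim. It follows that $\Psi(t_0)<\Psi(t_1)<\dots<\Psi(t_M)$, so $L_{min}=\{\alpha_0\}$.

**Step 4: the exact solution.** Take $u_*=\sum_{k=J+1}^n\sqrt{b_k}\,\varphi_k$. For $J<k\le n$, the component of $u_*-u_{\alpha_0}$ in the $k$-th spectral subspace is $\sqrt{b_k}\,R_{\alpha_0}\varphi_k$. Since $\lambda<\alpha_0$ on this subspace, its squared norm is at least $b_k/4\ge1/8$. This proves the first inequality in (13).

On the $k$-th subspace we have $q\alpha_k\le\lambda\le\alpha_k/q$, where $\alpha_k=e^{t_k}$. By orthogonality,
$$\|f-Au_*\|^2\le\Big(B+\frac32\Big)\frac{\alpha_n}{1-q},\qquad\big\||A|^{-p}u_*\big\|^2\le\frac32\,\frac{(q\alpha_n)^{-p}}{1-q^p}.$$
This completes the proof of (13).

Finally take $n=M$ and $p=2$. Then (1) and (13) give $e_1(\alpha_M)\le c_2+c_1/2$, and (14) follows. ∎

**Theorem 3.** *Suppose that $\sigma(A^*A)$ contains a decreasing sequence of positive numbers $\lambda_k\to0$ with $\lambda_{k+1}/\lambda_k\to1$. Fix $\alpha_0$ and $q$.*

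1. *There is $c=c(q)>0$ such that for all sufficiently large $M$,*
$$c\sqrt\ell\le E(A,\Omega)\le1+\sqrt{6c_q\ell}.$$

2. *Let $0<p\le2$. There is $c=c(p,q)>0$ with the following property. If $\delta/\rho$ is sufficiently small and $\alpha_M\le\alpha_*$, then some $u_*$ and $f$ satisfying (3) have*
$$\min_{\alpha\in L_{min}}\|u_\alpha-u_*\|\ge c\sqrt{\ln(\rho/\delta)}\ \rho^{\frac1{p+1}}\delta^{\frac p{p+1}}.$$

*Proof.* The points $\ln\lambda_k$ tend to $-\infty$ and their spacings tend to zero. Hence there is $J\ge0$, independent of $M$, such that $I_k$ meets $\Sigma$ for all $k>J$. Assertion 1 follows from (14) and Theorem 1.

For assertion 2, let $n\le M$ be the smallest index with $\alpha_n\le\alpha_*$. If $\delta/\rho$ is small enough, then
$$q\alpha_*<\alpha_n\le\alpha_*,\qquad n-J\ge\frac{\ln(\rho/\delta)}{(p+1)h}>0 .$$
Multiply the elements $f$ and $u_*$ of Lemma 3 by $c'\rho\alpha_*^{p/2}$, where $c'=\min(1/c_1,\ q^{p/2}/c_2)$. This does not change $L_{min}$. The last two inequalities in (13) now give (3). The first gives the asserted estimate, because $\rho\alpha_*^{p/2}=\rho^{1/(p+1)}\delta^{p/(p+1)}$. ∎

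Theorem 3 applies, for example, whenever the singular values are asymptotic to a constant times a negative power of $k$. For such operators and $\alpha_M$ of order $(\delta/\rho)^2$, Theorems 1 and 3 determine the worst-case error of the best local minimizer under (3). Its exact order as $\delta/\rho\to0$ is
$$\sqrt{\ln(\rho/\delta)}\ \rho^{\frac1{p+1}}\delta^{\frac p{p+1}}.$$

## 5 Operators with gaps in the spectrum

We say that $A$ has *regular spectral gaps* with parameters $0<g\le W$ if every closed interval of length $W$ contains an open interval of length $g$ disjoint from $\Sigma$.

The next lemma shows that $\psi_Q$ cannot be almost constant across a gap. Its proof is a compactness and uniqueness argument in the spirit of Wiener's Tauberian theorem.

**Lemma 4.** *For every $g>0$ there are $h_0\in(0,g]$ and $\theta\in(0,1)$ with the following property. Let $\nu\ne0$ be a positive measure with $\int w\,d\nu<\infty$ and $\nu((a,a+g))=0$, and put $\Psi(t)=\int w(t-s)\,d\nu(s)$. If $Z$ is a translate of $h\mathbb Z$ with $0<h\le h_0$, then*
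$$\min_{Z\cap[a,a+g]}\Psi\le\theta\max_{Z\cap[a,a+g]}\Psi .$$

*Proof.* By translation we may take $a=0$. If the assertion fails, there are measures $\nu_n$ and lattices with steps $h_n\to0$ for which the ratio of the minimum to the maximum tends to one. By (6), $|\ln\Psi_n(t)-\ln\Psi_n(t')|\le2|t-t'|$. Hence $\Psi_n(t)/\Psi_n(0)\to1$ for every $t\in[0,g]$.

Let $\pi_n$ be the image of the probability measure $w(s)\,d\nu_n(s)/\Psi_n(0)$ under $y=\tanh(s/2)$. The addition formula for $\cosh$ gives
$$\frac{\Psi_n(t)}{\Psi_n(0)}=\int_{-1}^1\big(\cosh(t/2)-y\sinh(t/2)\big)^{-4}d\pi_n(y).\tag{16}$$
A subsequence of $\pi_n$ converges weakly to a probability measure $\pi$ on $[-1,1]$. This measure vanishes on the open interval $(0,\tanh(g/2))$, because every $\pi_n$ does. Passing to the limit in (16) and putting $z=\tanh(t/2)$, we obtain
$$\int_{-1}^1(1-zy)^{-4}d\pi(y)=(1-z^2)^{-2},\qquad0\le z\le\tanh(g/2).\tag{17}$$
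The left-hand side equals $\sum_{k\ge0}\binom{k+3}3z^k\int y^kd\pi$. So (17) determines all moments of $\pi$, and hence $\pi$ itself.

Now apply formula (16) to Lebesgue measure, for which $\Psi\equiv1/6$. It shows that the measure $\frac34(1-y^2)\,dy$ also satisfies (17). Therefore $\pi$ equals this measure, which vanishes on no subinterval of $(-1,1)$. This is a contradiction. ∎

**Theorem 4.** *Regular spectral gaps decide whether the factor is bounded.*

1. *Let $A$ have regular spectral gaps with parameters $g,W$. There are $q_0<1$ and $c$, depending only on $g$, such that for all $q\in[q_0,1)$ and all $\alpha_0$, $M$, $f$,*
$$C\le1+c\sqrt W .$$
*In particular $E(A,\Omega)\le1+c\sqrt W$, and assertions 2 and 3 of Theorem 1 hold with this constant in place of $1+\sqrt{6c_q\ell}$.*

2. *If $A$ does not have regular spectral gaps for any $g,W$, then $\sup_ME(A,\Omega)=\infty$ for every $q$ and $\alpha_0$.*

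*Proof.* 1. Take $h_0,\theta$ from Lemma 4 and put $q_0=e^{-h_0}$. Let $(\beta,m)$ be a descent. Starting from $\ln\beta$, divide the interval between $\ln\beta$ and $\ln m$ into segments of length
$$W'=h\lceil W/h\rceil\le2W,$$
the last of which may be shorter. The endpoints of the segments are among the points $t_j$.

Every segment of full length contains the closure of a gap of length $g$. The grid values of $\Psi$ do not increase along the descent. By Lemma 4, the value at the end of a full segment is therefore at most $\theta$ times the value at its beginning. So on the $i$-th segment, $i=0,1,\dots$, all grid values of $\Psi$ are at most $\theta^i\psi_Q(\beta)^2$.

Apply (7) to the whole interval and (8) to each segment. Since $c_q\le c_{q_0}$, we get
$$T(m,\beta)^2\le6c_qW'\sum_{i\ge0}\theta^i\le\frac{12c_{q_0}}{1-\theta}\,W .$$
This bounds $C$. The remaining statements follow from (9), as in Theorem 1.

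2. Take $g=2\eta(q)$, with $\eta$ from Lemma 3. By assumption there are arbitrarily long closed intervals $Y$ in which every open subinterval of length $2\eta$ meets $\Sigma$. Their right endpoints are at most $\ln\|A\|^2+2\eta$. Hence the number of indices $k\ge1$ with $I_k\subset Y$ can be made arbitrarily large. These indices are consecutive, so we can write them as $J<k\le M+1$. The assertion now follows from (14). ∎

**Remark 2.** Let $A$ be compact, and suppose that the decreasingly ordered positive eigenvalues of $A^*A$ satisfy $\lambda_{k+n}\le\kappa\lambda_k$ for all $k$, with fixed $n$ and $\kappa\in(0,1)$. An open interval of length $W=\ln(1/\kappa)$ then contains at most $n$ points of $\Sigma$, so assertion 1 applies with $g=W/(n+1)$. This covers exponentially ill-posed problems with $\lambda_k\asymp e^{-ck}$. For them, on fine grids containing $\alpha_*$ in their range, the best local minimizer attains the rate in (4) with no logarithmic factor.

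Some restriction on $q$ is necessary in assertion 1. The operator with $\lambda_k=\alpha_0q^k$ has regular spectral gaps, but on the grid with the same $q$ it satisfies the hypothesis of Lemma 3 with $J=0$.

## 6 A set of parameters without the logarithmic factor

By Section 4, a constant factor for all operators requires a set other than $L_{min}$. We obtain one by applying the quasi-optimality criterion repeatedly. Fix $\tau>0$ and put $\Omega_1=\Omega$. As long as $\Omega_i$ is nonempty, perform two steps.

1. Choose a global minimizer $\gamma_i$ of $\psi_Q$ on $\Omega_i$.
2. Put $\Omega_{i+1}=\{\beta\in\Omega_i:\ \|u_{\gamma_i}-u_\beta\|>\tau\psi_Q(\beta)\}$.

The process stops, because $\gamma_i\notin\Omega_{i+1}$. Let $S_\tau$ be the set of chosen parameters. It is computed without any information on the noise, and it need not be contained in $L_{min}$.

The selection follows the greedy proof of the Vitali covering lemma. The test in step 2 resembles the balancing principle [8], with $\psi_Q$ in place of the known bound on the propagated noise.

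**Theorem 5.** *For all $A$, $f$, $\Omega$ and $\tau>0$, the set $S_\tau$ has the following properties.*

1. *For every exact solution $u_*$,*
$$\min_{\alpha\in S_\tau}\|u_\alpha-u_*\|\le(1+\tau)\min_{\alpha\in\Omega}e_1(\alpha).$$
*Assertions 2 and 3 of Theorem 1 hold for $S_\tau$, with $1+\tau$ in place of $1+\sqrt{6c_q\ell}$.*

2. *The number of its elements satisfies*
$$|S_\tau|\le|L_{min}|+\frac{6c_q\ell}{\tau^2}.$$

3. *Let $U\subset H$ be any finite set. Suppose that for the given $f$ and for every $u_*\in\mathcal N(A)^\perp$, with $f_*=Au_*$,*
$$\min_{u\in U}\|u-u_*\|\le\frac\tau4\min_{\alpha\in\Omega}e_1(\alpha).$$
*Then $|U|\ge|S_\tau|$.*

4. *In the example of Theorem 2, where $|L_{min}|=1$,*
$$|S_\tau|\ge\frac{\ell}{2D+h},\qquad D=1+\Big(\frac\tau{\sqrt6}+\frac12\Big)^2 .$$

*Proof.* Every grid point is removed at some step. Hence
$$\text{for each }\beta\in\Omega\text{ there is }\gamma\in S_\tau\text{ with }\|u_\gamma-u_\beta\|\le\tau\psi_Q(\beta).\tag{18}$$
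If $i<j$, then $\gamma_j\in\Omega_{i+1}$ and $\psi_Q(\gamma_j)\ge\psi_Q(\gamma_i)$. Hence
$$\|u_\gamma-u_{\gamma'}\|>\tau\max\{\psi_Q(\gamma),\psi_Q(\gamma')\}\quad\text{for distinct }\gamma,\gamma'\in S_\tau.\tag{19}$$

1. Apply (18) to a minimizer $\beta$ of $e_1$ on $\Omega$. By Lemma 1,
$$\|u_\gamma-u_*\|\le\tau\psi_Q(\beta)+e_1(\beta)\le(1+\tau)e_1(\beta).$$
The other estimates follow as in Theorem 1.

2. Consider the $|S_\tau|-1$ intervals $[\gamma',\gamma]$ between neighbouring elements of $S_\tau$. Call such an interval *high* if it contains a grid point at which $\psi_Q$ exceeds both end values.

If an interval is not high, then (7), (8) and (19) give $\tau^2<6c_q\ln(\gamma/\gamma')$. The logarithmic lengths of the intervals add up to at most $\ell$. So at most $6c_q\ell/\tau^2$ intervals are not high.

Suppose that there are $n$ high intervals. In each of them choose a grid point at which $\psi_Q$ exceeds both end values. Removing these points cuts $\Omega$ into $n+1$ nonempty parts. For each cut point adjacent to a part, that part contains an element of $S_\tau$ with a smaller value of $\psi_Q$. The minimum of $\psi_Q$ on a part is therefore smaller than its values at the adjacent cut points. A block on which this minimum is attained lies inside the part and contributes a point to $L_{min}$. Hence $n+1\le|L_{min}|$, and assertion 2 follows.

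3. We use a packing argument. For $\gamma\in S_\tau$ take $u_*=u_\gamma$. By Lemma 1 and the assumption, some element of $U$ lies within distance $\frac\tau2\psi_Q(\gamma)$ of $u_\gamma$. By (19), the closed balls with centres $u_\gamma$ and radii $\frac\tau2\psi_Q(\gamma)$ are pairwise disjoint. Thus $|U|\ge|S_\tau|$.

4. By (11), (12) and (18), every $\beta\in\Omega$ satisfies $|\ln(\beta/\gamma)|\le D$ for some $\gamma\in S_\tau$. For a fixed $\gamma$, this holds for at most $2D/h+1$ grid points. Hence $M+1\le|S_\tau|(2D/h+1)$, which gives the assertion. ∎

**Remark 3.** For fixed $q$ and $\tau\ge1$, assertions 1 and 2 show that a factor of order $\tau$ can always be reached with $O(\ell/\tau^2)$ more parameters than $L_{min}$ contains. Assertions 3 and 4 show that this order cannot be reduced in general, even if arbitrary elements of $H$ are allowed as approximations.

The theorem also gives a computable reliability test for the quasi-optimality parameter $\gamma_1$. If $|S_\tau|=1$, its error is at most $(1+\tau)\min_\Omega e_1$. If $|S_\tau|>1$, then no single approximation guarantees the factor $\tau/4$ for these data without further information on the solution or the noise.

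In conclusion, for a fixed grid ratio the worst-case cost of restricting the search to the local minimizers of $\psi_Q$ has the exact order $\sqrt{\ln(\alpha_0/\alpha_M)}$. On sufficiently fine grids this cost is bounded precisely for operators with regular spectral gaps, and the set $S_\tau$ avoids it for all operators. Two quantitative questions remain open. The leading coefficient of $\sup_AE(A,\Omega)$ is located here only between $\sqrt6/2$ and $\sqrt{6c_q}$. The constants $q_0$ and $c$ of Theorem 4 come from a compactness argument and are not explicit.

## References

1. A. B. Bakushinskii, Remarks on the choice of regularization parameter from quasioptimality and relation tests. *USSR Comput. Math. Math. Phys.* 24(4) (1984), 181–182.
2. F. Bauer, M. Reiß, Regularization independent of the noise level: an analysis of quasi-optimality. *Inverse Problems* 24 (2008), 055009.
3. H. W. Engl, M. Hanke, A. Neubauer, *Regularization of Inverse Problems*. Kluwer, Dordrecht, 1996.
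4. Y. Katznelson, *An Introduction to Harmonic Analysis*, 3rd ed. Cambridge University Press, 2004.
5. S. Kindermann, Convergence analysis of minimization-based noise level-free parameter choice rules for linear ill-posed problems. *Electron. Trans. Numer. Anal.* 38 (2011), 233–257.
6. S. Kindermann, A. Neubauer, On the convergence of the quasioptimality criterion for (iterated) Tikhonov regularization. *Inverse Probl. Imaging* 2 (2008), 291–299.
7. S. Kindermann, K. Raik, Heuristic parameter choice rules for Tikhonov regularization with weakly bounded noise. *Numer. Funct. Anal. Optim.* 40 (2019); arXiv:1809.06108.
8. S. Pereverzev, E. Schock, On the adaptive selection of the parameter in regularization of ill-posed problems. *SIAM J. Numer. Anal.* 43 (2005), 2060–2076.
9. T. Raus, U. Hämarik, On the quasioptimal regularization parameter choices for solving ill-posed problems. *J. Inverse Ill-Posed Probl.* 15 (2007), 419–439.
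10. T. Raus, U. Hämarik, Heuristic parameter choice in Tikhonov method from minimizers of the quasi-optimality function. arXiv:1708.02149 (2017).
11. T. Raus, U. Hämarik, Q-curve and area rules for choosing heuristic parameter in Tikhonov regularization. *Mathematics* 8 (2020), 1166; arXiv:1809.02061.
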